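# The Complexity of the Ring Spur Assignment Problem for Every Ring Bound and Maximum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Ring Spur Assignment Problem (RSAP) asks for disjoint local rings of at most $R$ nodes, single-edge spurs for the remaining nodes, and a tertiary ring that meets every local ring. Carroll, Fortz, Labbé and McGarraghy proved it NP-hard through the case $R=3$ without spurs. We classify its complexity for every fixed ring bound $R\ge3$ and degree bound $\Delta\ge3$. On 3-connected cubic planar graphs, it is NP-hard even to distinguish networks having a spur-free solution with $R=3$ from networks having no solution for any ring bound. If the tertiary ring is prescribed then, unless P = NP, the problem is polynomial exactly when $\Delta=3$ and $R\le4$. Forbidding spurs adds exactly the case $(\Delta,R)=(3,5)$. Requiring planarity as well adds exactly the case $(4,3)$.

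**Keywords:** Survivable Network Design, NP-Hardness, Complexity Dichotomy, Planar Graphs, Cycle Partitions

## 1 Introduction

Rings let a telecommunications network survive the loss of a link. An operator who must build them from installed fibre has to decide which locations share a ring, which are attached by spurs, and how the rings are joined. The Ring Spur Assignment Problem (RSAP) models these decisions.

Carroll et al. (2013, Theorem 8.1) proved that it is NP-complete to decide whether a graph can be partitioned into triangles joined by a tertiary ring. Their theorem fixes the ring bound at three, excludes spurs, and does not restrict the graph. Their application has ring bound eight and permits spurs. Moreover, physical networks tend to have small degree and few crossings, and their backbone may already be in place.

We determine which of these features make the problem tractable. If the tertiary ring has to be chosen, feasibility is NP-complete for every ring bound, with or without spurs, on 3-connected cubic planar graphs. If it is prescribed, the answer depends on the ring bound $R$ and the degree bound $\Delta$, as Table 1 shows.

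| tertiary ring | spurs | graphs | polynomial cases $(\Delta,R)$ | all other cases |
|---|---|---|---|---|
| chosen | allowed or forbidden | general or planar | none | feasibility NP-complete |
| prescribed | allowed | general or planar | (3,3), (3,4) | feasibility NP-complete |
| prescribed | forbidden | general | (3,3), (3,4), (3,5) | feasibility NP-complete |
| prescribed | forbidden | planar | (3,3), (3,4), (3,5), (4,3) | optimisation NP-hard |

Table 1: Complexity for fixed $\Delta\ge3$ and $R\ge3$

Section 2 states the problem and our theorems, and Section 3 discusses related problems. Section 4 treats the case where the tertiary ring is chosen. Section 5 gives the algorithms and Section 6 concludes. The Appendix contains the hardness proofs for a prescribed tertiary ring.

## 2 The Ring Spur Assignment Problem (RSAP)

**Instance:** A simple graph $G=(V,E)$ on $n$ nodes, rational edge costs $c_e\ge0$, a spur penalty $b\ge0$, and a ring bound $R\ge3$.

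**Problem:** Find a solution of minimum cost. A solution consists of:

- node-disjoint cycles of at most $R$ nodes each, called *local rings*, whose nodes are the *ring nodes*;
- for every other node, an edge to a ring node, called a *spur*;
- a cycle $T$, the *tertiary ring*, that uses only ring nodes and meets every local ring.

Its cost is the cost of the local rings, plus the cost of $T$, plus $b$ times the cost of the spurs.

We write RSAP-T for the problem in which $T$ is part of the input. In the *ring-only* version of either problem, spurs are forbidden. The *feasibility* problem asks whether any solution exists, and it clearly belongs to NP. Graphs of maximum degree at most two are trivial.

**Theorem 2.1.** *Given a 3-connected cubic planar graph $G$, it is NP-hard to distinguish between the following cases.*

- *YES: $G$ has a ring-only solution in which every local ring is a triangle.*
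- *NO: $G$ has no solution, even with spurs and with local rings of unlimited size.*

**Theorem 2.2.** *Fix integers $\Delta\ge3$ and $R\ge3$, and consider graphs of maximum degree at most $\Delta$.*

*(a) Feasibility of the RSAP and of the ring-only RSAP is NP-complete, even on planar graphs.*

*(b) RSAP-T is solvable in polynomial time if $\Delta=3$ and $R\le4$. Otherwise its feasibility is NP-complete, even on planar graphs.*

*(c) Ring-only RSAP-T is solvable in polynomial time if $\Delta=3$ and $R\le5$. Otherwise its feasibility is NP-complete.*

*(d) On planar graphs, ring-only RSAP-T is solvable in polynomial time if $\Delta=3$ and $R\le5$, or if $\Delta=4$ and $R=3$. Otherwise it is NP-hard, even with costs in $\{0,1\}$.*

Theorem 2.1 implies both part (a) and the theorem of Carroll et al. (2013). Parts (b)–(d) follow from Propositions 5.1–5.3, A.1 and A.2.

Carroll et al. (2013) also reject solutions with spurs when a ring-only solution exists, and they work with at least two local rings. Neither convention changes our results. The first does not affect feasibility, and our algorithm with spurs lists all feasible families of local rings. As for the second, the solutions built in our reductions have several local rings, and for fixed $\Delta$ and $R$ a single ring can serve only a bounded number of nodes.

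## 3 Related Problems

Carroll et al. (2011, 2013) give integer programming formulations and a branch-and-cut algorithm for the RSAP. Monemi and Gelareh (2017) give a smaller formulation with a stronger relaxation. We know of no earlier strengthening of the NP-hardness theorem.

The local rings of a ring-only solution form a 2-factor with short cycles. Hell et al. (1988) show that finding such a 2-factor in a general graph is NP-hard for every fixed length bound.

The work closest to parts (c) and (d) is that of van Rooij et al. (2013). They show that Partition into Triangles is solvable in linear time for maximum degree three and NP-complete for maximum degree four. Our book gadget extends their fan gadget, and Section 5.3 follows their approach of simplifying neighbourhoods. The additional step there is that planarity and divisibility by three eliminate the fans.

Caprara and Rizzi (2002) show that finding a *maximum packing* of node-disjoint triangles is NP-hard on planar graphs of maximum degree four. Section 5.3 shows that partitioning behaves differently. Caprara and Rizzi, and later McKay and Manlove (2022), solve bounded-degree clique packing problems through claw-free intersection graphs. We apply their method to cycles in Section 5.2.

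In Section 4 we substitute a graph into itself, an idea used for longest paths and cycles by Karger et al. (1997) and Bazgan et al. (1999). The two-state wires in the Appendix follow the pattern of the tiling reductions of Moore and Robson (2001), and our $K_4$ gadget is an analogue of their four-cell clause.

## 4 Hardness for Every Ring Bound

The following problem is NP-complete (Garey et al., 1976).

**Instance:** A 3-connected cubic planar graph $H$.

**Question:** Is $H$ Hamiltonian?

### 4.1 Substitution

Let $F$ and $F'$ be 3-connected cubic plane graphs with nodes $v\in V(F)$ and $z\in V(F')$. To *substitute $F'-z$ for $v$*, delete $v$ and $z$ and join their former neighbours by three disjoint edges, respecting the embeddings. This standard operation gives another 3-connected cubic planar graph. Hamiltonian cycles of $F$ and $F'$ that avoid corresponding edges at $v$ and $z$ combine into a Hamiltonian cycle of the new graph. For $F'=K_4$, the operation replaces $v$ by a triangle and preserves Hamiltonicity.

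**Lemma 4.1.** *Partition the nodes of a graph into sets. Suppose that shrinking each set to one node and deleting loops gives a cubic graph $F$. If some cycle meets every set, then $F$ is Hamiltonian.*

*Proof.* The image of the cycle is a connected spanning subgraph of $F$ with positive even degrees. Since $F$ is cubic, every such degree is two. $\square$

**Lemma 4.2.** *From $H$ we can construct a 3-connected cubic planar graph $H'$ on $|V(H)|+12$ nodes, with a node $z$, such that the following hold. If $H$ is not Hamiltonian, neither is $H'$. If $H$ is Hamiltonian, each edge at $z$ is avoided by some Hamiltonian cycle of $H'$.*

*Proof.* In the cube on $\{0,1\}^3$, the Hamiltonian cycle
$$000,\ 010,\ 110,\ 100,\ 101,\ 111,\ 011,\ 001$$
avoids direction 1 at $000$ and direction 3 at $111$. Permuting coordinates gives such a cycle for any two distinct directions.

Substitute the cube minus $000$ for any node of $H$. If $H$ is Hamiltonian, at least two edges at the new node $111$ are each avoided by a Hamiltonian cycle. Repeat the substitution at that node, and let $z$ be the node $111$ of the second cube. Every direction differs from one of the two available directions, so each edge at $z$ can be avoided. The first assertion follows from Lemma 4.1. $\square$

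### 4.2 Proof of Theorem 2.1

Substitute a copy of $H'-z$ for every node of $H$, obtaining $K$. Replace every node of $K$ by a triangle, and then replace every node of the result by a triangle. Call the final graph $G$. If $H$ has $m$ nodes, then $G$ has $9m(m+11)$ nodes.

Each node of $K$ becomes a *cluster* of nine nodes of $G$. Each node of $H$ becomes a union of clusters, which we call a *district*. Exactly three edges leave each cluster, and exactly three leave each district.

Suppose that $H$ is Hamiltonian. By Lemma 4.2 so is $K$, and hence so is $G$. The triangles of the last replacement partition $V(G)$, and a Hamiltonian cycle serves as the tertiary ring. This is the YES case.

Conversely, suppose that $H$ is not Hamiltonian but $G$ has a solution for some ring bound. Every cluster contains a node whose neighbours all lie in that cluster. This node is a ring node or is adjacent to one, so every cluster meets a local ring.

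We claim that every district $B$ contains a whole local ring. Otherwise, each local ring meeting $B$ uses two of the three edges leaving $B$. Only one local ring can then meet $B$, and it meets every cluster of $B$ as well as $V(G)\setminus B$. Shrinking these sets gives $H'$. Thus $H'$ is Hamiltonian by Lemma 4.1, contrary to Lemma 4.2.

The tertiary ring therefore meets every district. Shrinking the districts gives $H$, so $H$ is Hamiltonian by Lemma 4.1. This contradiction proves that $G$ is in the NO case. $\square$

## 5 Algorithms for a Prescribed Tertiary Ring

### 5.1 Degree three with spurs

**Proposition 5.1.** *If $G$ has maximum degree at most three and $R\le4$, at most six families of local rings are feasible for RSAP-T. An optimal solution can be found with $O(n)$ operations.*

*Proof.* We use the following exclusion rule. A local ring cannot omit a node of $T$ while containing two of its neighbours, since that node could then lie on no local ring.

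A cycle of length at most four containing a path $x,t,t'$ is determined by the node following $t'$, so there are at most two such cycles. A fixed node of $T$ therefore lies on at most six possible local rings. Try each in turn.

Now walk along $T$ to the next uncovered node $t$. Let $t'$ and $t''$ be the next two nodes of $T$. The local ring through $t$ avoids the predecessor of $t$, so it contains the path $x,t,t'$, where $x$ is the third neighbour of $t$. Suppose that two cycles of length at most four contain this path. One continues from $t'$ to $t''$, and the other continues to the third neighbour $z$ of $t'$.

- If $x\ne t''$, the first cycle shows that $t''$ is adjacent to $x$. The second contains $x$ and $t'$ but omits $t''$, so it is excluded.
- If $x=t''$, the cycles are $xtt'$ and $xtt'z$, and the neighbours of $x$ are $t,t',z$. Since $x$ is not the predecessor of $t$, its successor on $T$ is $z$. The triangle omits $z$ and contains two of its neighbours, so it is excluded.

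At most one candidate remains. We abandon the trial if there is none, or if the candidate is too long or meets an earlier ring. Otherwise we select it and continue.

Every local ring meets $T$, so the whole family is known once $T$ is covered. Give each remaining node its cheapest spur, abandoning the trial if some node has none. Each trial takes $O(n)$ operations. $\square$

### 5.2 Degree three without spurs

**Proposition 5.2.** *Ring-only RSAP-T is solvable in polynomial time if $G$ has maximum degree at most three and $R\le5$.*

*Proof.* Form a graph $X$ whose nodes are the cycles of length at most $R$ that meet $T$. Two cycles are adjacent in $X$ if they intersect.

In a graph of maximum degree three, intersecting cycles share an edge and hence two nodes. A cycle on at most five nodes cannot therefore meet three pairwise disjoint cycles. Thus $X$ is claw-free, that is, it has no induced $K_{1,3}$. A maximum-weight independent set of a claw-free graph can be found in polynomial time (Minty, 1980; Nakamura and Tamura, 2001).

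Give a cycle $C$ the weight $M|V(C)|-c(C)$, where $M=1+\sum_e c_e$. An optimal independent set covers as many nodes as possible and, subject to this, has minimum cost. If it covers $V$, it is an optimal solution. Otherwise no solution exists. $\square$

### 5.3 Planar graphs of degree four without spurs

**Proposition 5.3.** *Ring-only RSAP-T with $R=3$ is solvable in polynomial time on planar graphs of maximum degree at most four.*

*Proof.* We find a cheapest partition of $V$ into members of any given family $\mathcal A$ of triangles. For RSAP-T, take the triangles that meet $T$.

For $A\in\mathcal A$, let $G_A$ be the graph on $V\setminus A$ formed by the triangles of $\mathcal A$ disjoint from $A$. If the order of some component of $G_A$ is not divisible by three, no partition uses $A$, and we discard it. Repeat this as long as possible. If $\mathcal A$ becomes empty, there is no solution. Otherwise, delete from $G$ all edges that lie in no remaining triangle.

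From now on, "triangle" means a member of $\mathcal A$. Since no $G_A$ has an isolated node,
$$\text{every node outside a triangle }A\text{ lies in a triangle disjoint from }A. \tag{1}$$

We treat the components of $G$ separately, solving those with at most six nodes by enumeration. Consider a larger component. Each of its nodes lies in at least two triangles. Indeed, if a node lay in only one, (1) would make that triangle disjoint from all others. We next exclude three configurations.

*There is no $K_4$.* Each node $v$ of a copy $K$ of $K_4$ has at most one neighbour $w_v$ outside $K$. By (1), no triangle lies inside $K$. Since $v$ lies in two triangles, $w_v$ exists and is adjacent to at least three nodes of $K$. Any two such triples intersect, so all the $w_v$ coincide. This gives a $K_5$, contrary to planarity.

*No edge lies in three triangles.* Suppose that $abx$, $aby$ and $abz$ are triangles. The nodes $x,y,z$ are pairwise non-adjacent. By (1), each has two neighbours besides $a$ and $b$, and these two neighbours are adjacent.

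If $x,y,z$ lay in one component of $G-\{a,b\}$, that component would therefore stay connected after their deletion. Contracting what remains would give a third common neighbour of $x,y,z$, and hence a $K_{3,3}$ minor. So we may assume that a component $D$ of $G-\{a,b\}$ contains $z$ but neither $x$ nor $y$. Then $V(D)$ is a union of components of $G_{abx}$, and $V(D)\setminus\{z\}$ is a union of components of $G_{abz}$. Their sizes cannot both be divisible by three.

*There are no four triangles $vr_1r_2$, $vr_2r_3$, $vr_3r_4$, $vr_4r_1$.* Otherwise, (1) applied to $vr_1r_2$ and $r_3$ shows that $r_3$ and $r_4$ have the same fourth neighbour, outside these five nodes. By symmetry, all four $r_i$ have this neighbour. The component then has six nodes.

Consequently, every node $u$ lies either in exactly two triangles, or in exactly three triangles of the form $up_1p_2$, $up_2p_3$, $up_3p_4$ with distinct $p_i$.

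Let $S$ be a non-empty proper subset of the component. We claim that some node outside $S$ lies in at most one triangle avoiding $S$. Take $u\notin S$ adjacent to $S$, so that at least one triangle at $u$ meets $S$. If two others avoid $S$, we may assume that $p_1\in S$ and $p_2,p_3,p_4\notin S$. By (1), $p_2$ lies in a triangle disjoint from $up_3p_4$. The degree bound forces this triangle to contain $p_1$. Both it and $up_1p_2$ meet $S$, so $p_2$ proves the claim.

Choose the triangle covering one fixed node, in at most three ways. Apply the claim repeatedly to the set of covered nodes. Each step either forces a triangle or shows that the choice fails. We obtain all partitions of the component, at most three in number, and keep the cheapest. $\square$

## 6 Conclusion

We have classified the RSAP for all fixed ring and degree bounds, with or without spurs, planarity and a prescribed tertiary ring. For the practical bound $R=8$, every one of these versions is NP-hard at maximum degree three.

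For planar ring-only instances with a prescribed tertiary ring and $R\ge4$, our hardness proofs use edge costs. We have not classified feasibility in that setting, and it remains a question for further work.

## Appendix – Hardness with a Prescribed Tertiary Ring

Throughout the Appendix, $R$ is fixed. A cycle is *short* if it has at most $R$ nodes.

### A.1 Solutions with spurs

The following problem is NP-complete (Lichtenstein, 1982).

**Instance:** A CNF formula with at most three literals per clause, and a cycle on its variables whose union with the variable–clause incidence graph is planar.

**Question:** Is the formula satisfiable?

**Proposition A.1.** *Feasibility of RSAP-T is NP-complete on planar graphs of maximum degree three for each $R\ge5$, and on planar graphs of maximum degree four for $R=3,4$.*

*Proof.* We may assume that no variable occurs twice in a clause. Put $h=\lfloor(R-1)/2\rfloor$, so that $2h+1\le R\le2h+2$.

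*Variables.* For each variable, draw vertical paths $Q_0,\dots,Q_\ell$, called *rungs*, from left to right. The two outer rungs have $h+1$ nodes and the others have $h$. Let $t_i$ and $b_i$ be the top and bottom nodes of $Q_i$. They coincide if the rung has one node.

For $1\le i\le\ell$, add the *rail edges* $t_{i-1}t_i$ and $b_{i-1}b_i$. For $2\le i\le\ell-1$, subdivide one of the two by a node $x_i$. The rungs $Q_{i-1}$ and $Q_i$ now lie on a cycle $C_i$ with $2h+1$ nodes.

Close $Q_0$ into a further short cycle $C_0$, and choose a terminal $w$, as follows.

- If $h\ge2$, add the edge $t_0b_0$, drawn inside $C_1$. Let $w$ be an inner node of $Q_0$.
- If $h=1$, add a node $y$ on the left, adjacent to $t_0$ and $b_0$. Let $w=t_0$.

Define $C_{\ell+1}$ and a terminal $w'$ symmetrically at the right end. We call $C_0,\dots,C_{\ell+1}$ the *cells*. The nodes $w$, $w'$ and all $x_i$ lie on the outer face of this gadget.

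*Clauses.* Fix a plane embedding of the incidence graph with its variable cycle. At each variable, the cycle splits the occurrences into an upper and a lower list. Give each occurrence an index $i$, increasing along each list. Use even indices for positive occurrences and odd indices for negative ones. Choose the indices and $\ell$ so that the indices, $0$ and $\ell$ differ pairwise by more than $R$. This is possible with $\ell$ linear in the number of occurrences.

Place $x_i$ on the top rail for an upper occurrence and on the bottom rail for a lower one. Add one node for each clause, adjacent to the nodes $x_i$ of its occurrences. Join $w'$ in each gadget to $w$ in the next gadget along the variable cycle. The resulting graph is planar and has linear size. Its maximum degree is three if $h\ge2$ and four if $h=1$.

*The tertiary ring.* In each gadget, $T$ goes from $w$ to $w'$ along unsubdivided rail edges, crossing a rung whenever it must change rails. Together with the edges between gadgets, these paths form a cycle. It meets every rung and uses only rung nodes.

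Suppose that the formula is satisfiable. Select the even cells for true variables and the odd cells for false variables. These cells are disjoint, meet $T$ and cover all rungs. Every other gadget node is adjacent to a rung. Every clause node is adjacent to a covered $x_i$. Hence we have a solution.

Conversely, consider any solution. The edges leaving a gadget are attached at distance more than $R$ from each other within it. Every short cycle therefore lies inside a gadget. We may assume that all local rings are cells, for the following reasons.

- Let $h\ge2$. The node $w$ lies on $T$, and its local ring must contain all of $Q_0$. Thus $C_0$ is the only local ring that can use $t_0b_0$, and the same holds at the right end. Any other local ring consists of two rungs and the rails between them. If the rungs are not consecutive, it has at least $2h+3>R$ nodes.
- Let $h=1$. The only cycles of the gadget other than cells are $yt_0t_1b_0$ and its counterpart at the right end. We can replace the former by $C_1$ and a spur for $y$, and treat the latter likewise.

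Each rung $Q_i$ contains a node of $T$, and the cells through that node are $C_i$ and $C_{i+1}$. Exactly one of them is selected. So a gadget uses either all its even cells or all its odd cells, which defines a truth assignment. Each clause node needs a spur to a covered $x_i$, and the corresponding literal is true. $\square$

### A.2 Ring-only solutions

We use two NP-complete problems. The first is due to Moore and Robson (2001). For the second, see Mohar (2001).

**Instance:** A collection of 3-element sets in which every element occurs three times, with a planar incidence graph.

**Question:** Does the collection contain an exact cover?

**Instance:** A connected cubic planar graph $H_0$ and an integer $k$.

**Question:** Does $H_0$ have a vertex cover of size at most $k$?

**Proposition A.2.** *Feasibility of ring-only RSAP-T is NP-complete in each of these cases:*

*(i) $\Delta=4$ and $R\ge3$;*

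*(ii) $\Delta=3$ and $R\ge6$;*

*(iii) planar graphs with $\Delta=5$ and $R=3$.*

*Its optimisation version is NP-hard, with costs in $\{0,1\}$, in each of these cases:*

*(iv) planar graphs with $\Delta=4$ and $R\ge4$;*

*(v) planar graphs with $\Delta=3$ and $R\ge6$.*

*Proof.* In cases (i)–(iii), let $H$ be the incidence graph of an exact cover instance. Call the sets *choice nodes* and the elements *constraint nodes*. In cases (iv) and (v), obtain $H$ by subdividing each edge of $H_0$ once. The original nodes are then the choice nodes, and the new nodes are the constraint nodes.

We replace each node of $H$ by a small graph, its *core*, with one *port* for each incident edge. We replace each edge by a *wire* between the corresponding ports.

*Wires.* A wire is a sequence $P_0,L_1,P_1,\dots,L_q,P_q$ of disjoint ports $P_i$ and paths $L_i$, called *links*, where $q\ge1$. Only $P_0$ and $P_q$ belong to cores. There are two forms.

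- In the *narrow* form, used in (i), (iii) and (iv), a port is a node and a link has $R-1$ nodes. Both ends of $L_i$ are adjacent to both $P_{i-1}$ and $P_i$.
- In the *wide* form, used in (ii) and (v), a port is an edge and a link has $R-2$ nodes. The ends of $L_i$ are joined to each of $P_{i-1}$ and $P_i$ by two disjoint edges.

In a partition into short cycles, every link forms a ring with exactly one of its two neighbouring ports. For $R=3$ this is immediate. For $R>3$, the inner nodes of the link have degree two, so one ring contains the whole link. The length bound then leaves only these two ways to close the ring.

The $q$ links thus cover $q$ ports. These include all $q-1$ inner ports, which have no outside neighbours except on links. Each wire therefore covers exactly one of its two end ports, and either choice is possible. Orient the edge of $H$ towards the end whose port is covered by the wire.

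*Cores.* Once the ports of incoming wires are removed, the rest of a core must be partitioned into short cycles. Table 2 defines the cores and lists the in-degrees for which this is possible.

| core | graph | ports | in-degrees |
|---|---|---|---|
| triangle | $K_3$ | its three nodes | 0, 3 |
| hexagon | a 6-cycle | three alternate edges | 0, 3 |
| book | a path on $R-1$ nodes, and three nodes adjacent to both its ends | the three added nodes | 2 |
| theta | two nodes joined by three internally disjoint paths of three edges | the three middle edges | 1 |
| clique | $K_4$ | three of its nodes | 1 |
| diamond | $K_4$ minus an edge | the two non-adjacent nodes | 0, 1 |
| domino | two 4-cycles sharing one edge | the two edges opposite the shared edge | 0, 1 |

Table 2: Cores and their admissible in-degrees

Choice nodes receive triangles in the narrow form and hexagons in the wide form. Constraint nodes receive books, thetas, cliques, diamonds and dominoes in cases (i) to (v), respectively.

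The entries for the triangle and hexagon are immediate. The clique is used only for $R=3$, so exactly three of its nodes must remain. Each of the other four cores has two non-port nodes that lie on all its cycles and separate its ports from each other. What remains of such a core must therefore form a single short cycle. In the book this requires exactly one remaining port, and in the theta exactly two. In the diamond and domino it requires at least one. These conditions are also sufficient in the stated ranges of $R$.

Thus every choice node is a source or a sink, and the admissible orientations are as follows.

- In (i), they are those whose sinks among the choice nodes form an exact cover.
- In (ii) and (iii), they are those whose sources among the choice nodes form an exact cover.
- In (iv) and (v), they are those whose sinks among the choice nodes form a vertex cover of $H_0$.

In (iv) and (v), select for each choice node one edge between its core and an adjacent link. Give these edges cost one and all others cost zero. A selected edge lies on a local ring exactly when its choice node is a sink. Hence the local rings cost the size of the vertex cover, while the prescribed tertiary ring adds a known constant.

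It remains to supply a cycle $T$ that meets every ring of every such partition.

*The tertiary ring in case (v).* Use one link per wire and draw the graph along a plane embedding of $H_0$. Each edge of $H_0$ becomes a strip of six faces between two hexagons: two faces for each of its two links, and the two squares of the domino. These faces and the hexagons meet only along ports, links and shared domino edges, which are pairwise disjoint paths.

Fix a spanning tree of $H_0$. Take all these faces and hexagons, except for one domino square on each non-tree edge. They are glued in the pattern of a tree, so their union is a closed disc. Let $T$ be its boundary. It contains every node except the inner nodes of links, so it meets every cycle.

*Connectors.* In the other four cases we add *connectors*. A connector between two nodes is a chain of $R$ new disjoint triangles. Single edges join consecutive triangles, and join the first and last triangles to the two given nodes. The two joining edges at each triangle use different nodes of it.

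Any cycle through a joining edge visits all $R$ triangles and is not short. Every partition into short cycles therefore uses these triangles, and the analysis above is unchanged.

Each link has two *attachment nodes*. These are its ends in the narrow form, and the two inner nodes next to its ends in the wide form. We attach at most one connector to each. The maximum degree is then three in the wide form and four in the narrow form, except that clique ports have degree five.

It suffices for $T$ to traverse every connector, meet every link, and contain a path between two ports inside every core. Such a path meets every cycle of its core. This is clear for the triangle and hexagon. In the clique, the path has at least two of the four nodes. In the other cores, it passes through one of the two separating nodes.

*The tertiary ring in cases (i) and (ii).* Use two links per wire. For each core, choose two adjacent links. Take a path that starts at an attachment node of one, runs along that link into the core, crosses the core, and ends at an attachment node of the other. In every link not yet used, take the path between its attachment nodes. All these paths are disjoint. Join them cyclically by connectors to obtain $T$.

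*The tertiary ring in cases (iii) and (iv).* Here the connectors must preserve planarity. Embed $H$ in the plane and take a spanning tree, adding edges temporarily if $H$ is disconnected. Let $\gamma$ be the boundary of a thin neighbourhood of this tree.

At each node, push a thin finger of $\gamma$ towards the node and then almost once around it, across all incident edges. The result is a simple closed curve that crosses each edge at least four and at most six times. At each node, the inner side of the finger crosses the incident edges consecutively, at their crossings nearest to that node. Mark one arc of $\gamma$ between two such consecutive crossings.

Build the wires with one link at each crossing, drawn along $\gamma$, so that its ends lie on opposite sides of the wire. The triangle, clique and diamond can be drawn with all ports on the outer face. Replace every unmarked arc between consecutive crossings by a connector. The resulting graph is planar.

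Let $T$ follow $\gamma$ through the links and connectors. A marked arc joins two links adjacent to the same core, and there $T$ passes through that core instead. This gives the required cycle.

For fixed $R$, all five constructions have linear size and can be carried out in polynomial time. $\square$
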